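\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\wt}{\widetilde}
\newcommand{\oF}{\overline{F}}
\newcommand{\oPhi}{\overline{\Phi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{\bf\Large The False Discovery and Nondiscovery Rates Attained by the Sequential BH Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $K_0$ of $K$ null hypotheses are true, the Benjamini--Hochberg (BH) procedure applied to independent exact tests has false discovery rate (FDR) equal to $K_0\alpha/K$. We ask what replaces this identity for the Sequential BH Procedure of Bartroff and Song, for which only upper bounds have been available. For independent sequential probability ratio tests we find the FDR and the false nondiscovery rate (FNR) to first order as the levels tend to zero, uniformly in the number of streams. Both are governed by Mann--Whitney statistics of the streams' information numbers. For identical testing problems with $K_1$ false null hypotheses, the factor multiplying $K_0\alpha/K$ is $(K_1+2)/(2K_1+2)$, so about half of the permitted error goes unused. At fixed levels, with many Brownian streams, we analyze the limiting free boundary problem and obtain explicit formulas. Finally we recover the missing half. For identical testing problems, finite-sample error control only requires the harmonic mean of the rejected likelihood ratios, rather than their minimum, to reach the BH threshold. We give a procedure of this kind that attains the bound asymptotically.
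\end{abstract}

\section{Introduction}\label{sec:intro}

The false discovery rate (FDR) of the procedure of \citet{Benjamini95} is known exactly in the independent case. If the $p$-values of the $K_0$ true null hypotheses are uniform, it equals $K_0\alpha/K$ whatever the alternatives may be \citep{Benjamini01,Finner01}. The limiting behavior of the procedure as the number $K$ of hypotheses grows is also well understood \citep{Genovese02}.

\citet{Bartroff20} extended the BH procedure to $K$ data streams, each of which is dropped as soon as its null hypothesis is accepted or rejected. Their Theorem~3.1 states the upper bound $K_0\alpha/K$ for the FDR under independence, and a matching bound for the false nondiscovery rate (FNR). Later work has produced more upper bounds. \citet{Hankin24} treat sequential step-down procedures under arbitrary dependence. For likelihood ratios with conservative thresholds, the theory of the e-BH procedure \citep{Wang22} gives the bound $K_0\alpha/K$ under optional stopping \citep{Xu21,Wang25}. To our knowledge, the error rates that the Sequential BH Procedure actually attains have not been determined.

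We determine them here for independent streams monitored by sequential probability ratio tests (SPRTs). The fixed-sample identity fails even when every component test attains its nominal level. In Section~\ref{sec:small} we give the formula that replaces it at small levels, uniformly in $K$. It depends on how the streams' Kullback--Leibler numbers are ordered, and for identical testing problems with many signals it is one half of $K_0\alpha/K$. In Section~\ref{sec:many} we fix the levels and let $K\to\infty$ with continuous monitoring. The resulting formulas show that the loss is present at conventional levels. In Section~\ref{sec:harm} we modify the procedure so that it uses the other half while keeping a finite-sample guarantee. Proofs are in the Appendix, and none relies on the upper bounds just cited.

Our tools come from several sources. Section~\ref{sec:small} uses Wald's likelihood ratio identity and renewal theory in the manner of \citet{Siegmund85}. In Section~\ref{sec:many} the stopped streams pull the boundary toward the remaining ones, as in particle systems for the supercooled Stefan problem \citep{Delarue22,Cuchiero23}, and we borrow the compactness method of that literature. The connection between that problem and the barriers of \citet{Root69} is also known; see \citet{Chu25}. Physical solutions of the Stefan problem make the smallest possible jumps, whereas a step-up rule makes the largest, so a separate argument is needed to control the jumps. The rule in Section~\ref{sec:harm} resembles the averaging of local false discovery rates by \citet{Sun07}, which \citet{Roy23} made sequential. Those methods require a known or estimated proportion of signals, and ours does not.

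A different line of work concerns the smallest expected sample size when all streams stop together \citep{He21,Liu26}. We do not address optimality of sample sizes.

\section{Motivating Example: A Missing Factor of Two}\label{sec:ex}

Table~1 of \citet{Bartroff20} reports simulations of the Sequential BH Procedure on independent Bernoulli streams. In the six scenarios with $K\ge10$ that contain both true and false null hypotheses, the reported FDR is between $.45$ and $.49$ times $K_0\alpha/K$. Discreteness of the data accounts for some of this. The following heuristic suggests a further loss that no calibration of the component tests can remove.

Suppose all streams test the same pair of distributions, and that $K_1$ null hypotheses are false. The statistic of a wrongly rejected stream has climbed to a high boundary, and given this event it behaves like a statistic from the alternative. It therefore competes on equal terms with the $K_1$ signals, and its place $s$ in the order of rejection is roughly uniform on $\{1,\ldots,K_1+1\}$. In place $s$ it is tested at level $s\alpha/K$, but its eventual share of the false discovery proportion is about $1/(K_1+1)$ for every $s$. Summing over the true null hypotheses suggests
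\[
\FDR\approx \frac{K_0}{K_1+1}\cdot\frac1{K_1+1}\sum_{s=1}^{K_1+1}\frac{s\alpha}{K}
=\frac{K_0\alpha}{K}\cdot\frac{K_1+2}{2K_1+2}.
\]
The fixed-sample procedure has no such loss because it compares every $p$-value with the final threshold.

\section{FDR and FNR at Small Levels}\label{sec:small}

\subsection{Notation and Setup}\label{sec:setup}

There are $K$ independent streams, indexed by $k\in[K]=\{1,\ldots,K\}$. The observations $X_1^{(k)},X_2^{(k)},\ldots$ are i.i.d.\ with density $h^{(k)}$ if the null hypothesis $H^{(k)}$ is true, and $g^{(k)}$ if it is false. The two distributions are distinct and mutually absolutely continuous. The test statistics are
\[
\Lambda_n^{(k)}=\sum_{i=1}^n\log\frac{g^{(k)}(X_i^{(k)})}{h^{(k)}(X_i^{(k)})}.
\]
We call the testing problems \emph{identical} if the pair $(h^{(k)},g^{(k)})$ does not depend on $k$.

Let $\mF\subseteq[K]$ index the false null hypotheses, let $P_\mF$ be the corresponding distribution, and put $K_1=|\mF|$ and $K_0=K-K_1$. For a given procedure let $\mR$ be the set of rejections, $R=|\mR|$, and $S$ the number of acceptances. Let $V$ and $U$ count the wrong rejections and wrong acceptances. Then
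\[
\FDR(\mF)=E_\mF\left(\frac{V}{R\vee1}\right),\qquad \FNR(\mF)=E_\mF\left(\frac{U}{S\vee1}\right).
\]
Stream $k$ is \emph{active} until the time $\tau_k$ at which $H^{(k)}$ is decided. Write $Y_k(n)=\Lambda^{(k)}_{n\wedge\tau_k}$ and $Y_k=\Lambda^{(k)}_{\tau_k}$.

The Sequential BH Procedure uses critical values
\[
-\infty=A_0^{(k)}< A_1^{(k)}\le\cdots\le A_K^{(k)}<0<B_K^{(k)}\le\cdots\le B_1^{(k)}<B_0^{(k)}=\infty,
\]
and does the following at each time $n=1,2,\ldots$.
\begin{enumerate}
\item Take one observation from each active stream.
\item Let $R(n)$ be the largest $s\ge0$ such that at least $s$ indices $k$ satisfy $Y_k(n)\ge B_s^{(k)}$. Reject each active $H^{(k)}$ with $Y_k(n)\ge B_{R(n)}^{(k)}$.
\item Let $S(n)$ be the largest $s\ge0$ such that at least $s$ indices $k$ satisfy $Y_k(n)\le A_s^{(k)}$. Accept each active $H^{(k)}$ with $Y_k(n)\le A_{S(n)}^{(k)}$.
\end{enumerate}
A rejected stream keeps its value, so it is counted in Step~2 at all later times. It follows that $R(n)$ is the number of rejections made by time $n$, and that this description agrees with the stagewise one of \citet{Bartroff20}. We will use three immediate consequences.
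\begin{enumerate}[(P1)]
\item If $H^{(k)}$ is rejected by time $n$, then $Y_k\ge B_{R(n)}^{(k)}$.
\item If stream $k$ is still active after time $n$, then $\Lambda_n^{(k)}<B_{R(n)+1}^{(k)}$.
\item If at time $n$ there are $s$ streams, each either already rejected or active with $\Lambda_n^{(k)}\ge B_s^{(k)}$, then $R(n)\ge s$.
\end{enumerate}

\subsection{The Attained Error Rates}

We let $\alpha,\beta\to0$ at arbitrary relative rates, and allow $K$ and $\mF$ to vary freely. We assume the following.
\begin{enumerate}[(C1)]
\item The pairs $(h^{(k)},g^{(k)})$ come from a fixed finite list. For each pair, $\Lambda_1^{(k)}$ is nonarithmetic with finite variance under both hypotheses.
\item For some uniformly bounded constants $\rho_k$ and $\wt\rho_k$, and uniformly in $s$, $k$ and $K$,
\[
B_s^{(k)}=\log\frac{K}{s\alpha}-\rho_k+o(1),\qquad A_s^{(k)}=\log\frac{s\beta}{K}+\wt\rho_k+o(1).
\]
\end{enumerate}
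Condition (C2) covers the closed-form critical values in Theorem~5.1 of \citet{Bartroff20}, with or without their overshoot correction.

Let $T_k(x)=\inf\{n:\Lambda_n^{(k)}\ge x\}$, and define
\[
I_k=E_{g^{(k)}}\Lambda_1^{(k)},\qquad
\nu_k=\lim_{x\to\infty}E_{g^{(k)}}\exp\bigl(x-\Lambda^{(k)}_{T_k(x)}\bigr),\qquad
\gamma_k=e^{\rho_k}\nu_k .
\]
By Wald's likelihood ratio identity, the SPRT with boundaries $A_1^{(k)}$ and $B_s^{(k)}$ has type~I error probability $(\gamma_k+o(1))s\alpha/K$. Define $\wt I_k$ and $\wt\nu_k$ by interchanging $h^{(k)}$ and $g^{(k)}$, and put $\wt\gamma_k=e^{\wt\rho_k}\wt\nu_k$. We call the critical values \emph{tight} if all $\gamma_k$ and $\wt\gamma_k$ equal $1$, so that the component tests attain their nominal levels asymptotically. Finally, let
\begin{align*}
W_k&=\#\{j\in\mF:I_j>I_k\}+\tfrac12\#\{j\in\mF:I_j=I_k\},&&k\notin\mF,\\
\wt W_k&=\#\{j\notin\mF:\wt I_j>\wt I_k\}+\tfrac12\#\{j\notin\mF:\wt I_j=\wt I_k\},&&k\in\mF.
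\end{align*}
The sum of the $W_k$ is the Mann--Whitney statistic comparing the information numbers of the false and true null hypotheses.

\begin{theorem}\label{thm:small}
Under (C1) and (C2), as $\alpha,\beta\to0$ the Sequential BH Procedure satisfies
\begin{align}
\FDR(\mF)&=\frac{\alpha}{K}\sum_{k\notin\mF}\left(\gamma_k\,\frac{1+W_k}{1+K_1}+o(1)\right),\label{fdr.small}\\
\FNR(\mF)&=\frac{\beta}{K}\sum_{k\in\mF}\left(\wt\gamma_k\,\frac{1+\wt W_k}{1+K_0}+o(1)\right).\label{fnr.small}
\end{align}
The $o(1)$ terms are uniform in $K$, $\mF$, $k$, and the assignment of pairs to streams.
\end{theorem}

\begin{corollary}\label{cor:half}
If in addition the critical values are tight and the testing problems are identical, then
\[
\FDR=\frac{K_0\alpha}{K}\left(\frac{K_1+2}{2K_1+2}+o(1)\right),\qquad
\FNR=\frac{K_1\beta}{K}\left(\frac{K_0+2}{2K_0+2}+o(1)\right).
\]
For tight critical values and nonidentical problems, these formulas hold for the averages of $\FDR(\mF)$ and $\FNR(\mF)$ over all $\mF$ of size $K_1$.
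\end{corollary}

The corollary follows because the Mann--Whitney statistic has average $K_0K_1/2$, and always equals this value for identical problems. For a particular $\mF$ and tight critical values, the factor multiplying $K_0\alpha/K$ ranges from $1/(K_1+1)$ to $1$. It equals $1$ exactly when every stream in $\mF$ has a larger information number than every stream outside $\mF$.

\section{Many Streams at Fixed Levels}\label{sec:many}

Theorem~\ref{thm:small} does not say what happens at a level such as $\alpha=.05$. To find out we use the standard continuous-time model, which has no overshoot. Let $\Lambda_t^{(k)}$, $k=1,2,\ldots$, be independent Brownian motions with unit variance, and with drift $-1/2$ if $H^{(k)}$ is true and $+1/2$ if it is false. The procedure is applied at all times $t\ge0$ to the first $K$ streams, and $K_1/K\to\pi_1=1-\pi_0\in(0,1)$.

The critical values are common to all streams. As $K\to\infty$ they satisfy
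\[
B_s=\log\frac{K}{s\alpha}+o(1),\qquad A_s=\log\frac{s\beta}{K}+o(1),\qquad\text{uniformly in }s.
\]
This includes the Wald values of \citet{Bartroff20} with no overshoot correction, for which the component tests are exact. We allow $\beta=0$, meaning $A_s=-\infty$. That is the untruncated rejective procedure, for which $R$ and $V$ count rejections over all time.

When a fraction $r$ of the hypotheses has been rejected, the upper boundary is near $-\log(\alpha r)$. A stream stopped on this boundary has a true null hypothesis with posterior probability $\pi_0\alpha r/(\pi_1+\pi_0\alpha r)$. If rejections accumulated continuously, the limiting value of $V/K$ would therefore be
\begin{equation}\label{Psi}
\Psi(r)=\int_0^r\frac{\pi_0\alpha x}{\pi_1+\pi_0\alpha x}\,dx
=r-\frac{\pi_1}{\pi_0\alpha}\log\left(1+\frac{\pi_0\alpha r}{\pi_1}\right).
\end{equation}
However, a step-up rule can reject a positive fraction of all hypotheses at one instant. The main point of this section is that such bursts are confined to a small initial part of the rejections.

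Let $\oPhi$ be the standard normal tail function, and put
\[
\oF(t,y)=\pi_0\oPhi\left(\frac{y+t/2}{\sqrt t}\right)+\pi_1\oPhi\left(\frac{y-t/2}{\sqrt t}\right),\qquad
t_*=\inf\left\{t>0:\max_y e^y\oF(t,y)\ge\frac1\alpha\right\}.
\]
For $\alpha\le1/4$, Lemma~\ref{lem:gauss} shows that the maximum at $t=t_*$ is attained at a unique point $y_*$. Let $r_*=e^{-y_*}/\alpha$. Define $\wt\Psi$ and $\wt r_*$ in the same way with $(\beta,\pi_1,\pi_0)$ in place of $(\alpha,\pi_0,\pi_1)$.

\begin{theorem}\label{thm:many}
Fix $0<\alpha\le1/4$ and $0\le\beta\le1/4$. The following hold with probability one as $K\to\infty$.
\begin{enumerate}[(i)]
\item If $\beta>0$, every limit point $(r,v,u)$ of $(R/K,V/K,U/K)$ satisfies $r=\pi_1+v-u$ and
\begin{equation}\label{bracket}
0\le v-\Psi(r)\le\Psi(r_*),\qquad 0\le u-\wt\Psi(1-r)\le\wt\Psi(\wt r_*).
\end{equation}
\item If $\beta=0$, then $R(t)/K\to r(t)$ for all $t\ne t_*$, where $r$ is nonrandom. The function $r$ vanishes on $[0,t_*)$, jumps to $r_*$ at $t_*$, and is continuous afterward. Moreover
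\begin{equation}\label{closed}
\frac{V}{R}\to1-\frac{\pi_0\alpha}{e^{\pi_0\alpha(1+\delta)}-1},\qquad
\delta=\frac1{\pi_1}\left[\pi_0\oPhi\left(\frac{y_*+t_*/2}{\sqrt{t_*}}\right)-\Psi(r_*)\right].
\end{equation}
\end{enumerate}
As $\alpha\to0$ we have $r_*=O(\pi_1\sqrt\alpha)$ and $0\le\delta\le\Psi(r_*)/\pi_1=O(\alpha^2)$, uniformly in $\pi_1$.
\end{theorem}

Since $1-x/(e^x-1)=x/2-x^2/12+\cdots$, formula \eqref{closed} is a fixed-level version of Corollary~\ref{cor:half}. The intervals in \eqref{bracket} are narrow. Take $\pi_1=1/2$ and the levels $\alpha=.05$, $\beta=.2$ used by \citet{Bartroff20}. Numerically $r_*\approx.012$ and $\wt r_*\approx.03$. Then \eqref{bracket} puts all limit points of $V/R$ in $[.0118,.0119]$ and all limit points of $U/S$ in $[.0486,.0489]$. The corresponding upper bounds are $\pi_0\alpha=.025$ and $\pi_1\beta=.1$.

\section{A Harmonic Sequential BH Procedure}\label{sec:harm}

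We return to the setting of Section~\ref{sec:setup}. Simply doubling $\alpha$ does not work, since by Corollary~\ref{cor:half} nothing is lost when $K_1=0$. Instead we let early rejections, which are made on unusually strong evidence, compensate for later ones.

Call $z_k(n)=(K/\alpha)e^{-Y_k(n)}$ the \emph{cost} of stream $k$ at time $n$, and let $z_k=(K/\alpha)e^{-Y_k}$. Fix $M\ge2$ with $M\alpha<1$ and $M\beta<1$. The \emph{Harmonic Sequential BH Procedure} does the following at each time $n$.
\begin{enumerate}
\item Take one observation from each active stream.
\item Add to the current rejection set as many active streams as possible, in increasing order of cost with ties broken at random, so that the enlarged set $\mR$ satisfies
\begin{equation}\label{budget}
\sum_{k\in\mR}z_k(n)\le|\mR|^2\qquad\text{and}\qquad z_k(n)\le M|\mR|\quad\text{for all }k\in\mR.
\end{equation}
\item Enlarge the acceptance set by the same rule, using the costs $(K/\beta)e^{Y_k(n)}$.
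\end{enumerate}
The first inequality in \eqref{budget} says that the harmonic mean of the rejected likelihood ratios is at least $K/(\alpha|\mR|)$. Taking $M=1$ would give the Sequential BH Procedure with $B_s^{(k)}=\log(K/(s\alpha))$, which requires this of their minimum. We again write $R(n)$ for the number of rejections by time $n$, and record some properties of the rule.
\begin{enumerate}[(A)]
\item The previous rejection set always satisfies \eqref{budget}. Rejection requires $Y_k>0$ and acceptance requires $Y_k<0$, so Steps~2 and~3 never conflict.
\item A stream still active after time $n$ has cost greater than $2R(n)+1$, since otherwise it could have been added. Thus a likelihood ratio of $K/((2s-1)\alpha)$ always suffices for the $s$th rejection: the BH constants $1,2,3,\ldots$ become $1,3,5,\ldots$. The same holds for acceptances, so every stream stops almost surely.
\item If at time $n$ there are $s$ streams, each either already rejected or active with cost at most $s$, then $R(n)\ge s$. Indeed, if $r=R(n-1)<s$, adding $s-r$ of them gives total cost at most $r^2+(s-r)s\le s^2$.
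\end{enumerate}

\begin{theorem}\label{thm:harm}
\begin{enumerate}[(i)]
\item For all $K$, $K_1$, $\alpha$ and $\beta$, the Harmonic Sequential BH Procedure satisfies
\[
\binom{K}{K_1}^{-1}\sum_{|\mF|=K_1}\FDR(\mF)\le\frac{K_0\alpha}{K},\qquad
\binom{K}{K_1}^{-1}\sum_{|\mF|=K_1}\FNR(\mF)\le\frac{K_1\beta}{K}.
\]
If the testing problems are identical, then $\FDR(\mF)\le K_0\alpha/K$ and $\FNR(\mF)\le K_1\beta/K$ for every $\mF$.
\item Suppose that the problems are identical and satisfy (C1), that $M\to\infty$, and that $M^2(\alpha+\beta)\to0$. If $K_1\to\infty$ then $\FDR=(1+o(1))K_0\alpha/K$. If $K_0\to\infty$ then $\FNR=(1+o(1))K_1\beta/K$.
\end{enumerate}
\end{theorem}

In the regime of part (ii) the procedure uses twice the error of the tightly calibrated Sequential BH Procedure, and it needs no overshoot constants. The FDR bounds in part (i) use only the terminal inequality $\sum_{k\in\mR}z_k\le R^2$, so they apply to any symmetric procedure satisfying it.

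This gain differs from the one obtained by closing the e-BH procedure \citep{Xu25}, which is valid under arbitrary dependence. When the unrejected likelihood ratios are negligible, the closure based on arithmetic means still requires each rejected likelihood ratio to be at least $(K-R+1)/(\alpha R)$. For $R\ll K$ that is essentially the BH threshold.

\section{Discussion}

The Sequential BH Procedure tests each hypothesis at a level proportional to the number of discoveries made so far, while the FDR divides by the final number. Theorems~\ref{thm:small} and~\ref{thm:many} measure the resulting gap, and Theorem~\ref{thm:harm} shows that it can be closed without knowing $K_1$.

The results have limits. We assume independent streams and simple hypotheses throughout. For $\beta>0$, Theorem~\ref{thm:many} confines the limit points to short intervals, but we have not proved that there is only one. For nonidentical problems the guarantee in Theorem~\ref{thm:harm} is an average over configurations; for an individual $\mF$, Lemma~\ref{lem:com} gives only $\FDR(\mF)\le MK_0\alpha/K$. Finally, the table cited in Section~\ref{sec:ex} serves only as motivation. Its streams are arithmetic, and it also reports low FDR values when $K_1=0$, which the mechanism studied here does not explain.

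\section*{Appendix: Proofs}

\subsection*{Preliminaries}

\begin{lemma}\label{lem:com}
In the setting of Section~\ref{sec:setup}, consider a procedure that stops all streams almost surely under every $P_\mF$. Let $\mG$ be the $\sigma$-field generated by the data it observes and any independent randomization it uses. Then $dP_\mF/dP_\emptyset=\exp(\sum_{k\in\mF}Y_k)$ on $\mG$. Consequently, with $z_k=(K/\alpha)e^{-Y_k}$,
\begin{equation}\label{com}
\FDR(\mF)=\frac\alpha K\sum_{k\notin\mF}E_{\mF\cup\{k\}}\left(\frac{z_k1\{k\in\mR\}}{R\vee1}\right).
\end{equation}
\end{lemma}

\begin{proof}
The intersection of an event in $\mG$ with $\{\tau_k=n_k\text{ for all }k\}$ depends only on the randomization and the first $n_k$ observations of each stream $k$. These have likelihood ratio $\exp(\sum_{k\in\mF}\Lambda_{n_k}^{(k)})$. Summing over $(n_1,\ldots,n_K)$ gives the first claim. Thus $dP_\mF/dP_{\mF\cup\{k\}}=e^{-Y_k}$, which gives \eqref{com}.
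\end{proof}

We use two facts of renewal theory (\citealp[Chapter~VIII]{Siegmund85}; \citealp[Chapter~3]{Gut09}). Under (C1) and $g^{(j)}$, as $x\to\infty$:
\begin{enumerate}[(R1)]
\item $(T_j(x)-x/I_j)/\sqrt x$ converges in law to a nondegenerate centered normal variable;
\item the overshoot $\Lambda^{(j)}_{T_j(x)}-x$ converges in law to a continuous distribution on $(0,\infty)$.
\end{enumerate}
The maximal inequality for likelihood ratio martingales gives
\begin{equation}\label{ville}
P_{h^{(j)}}\Bigl(\sup_n\Lambda_n^{(j)}\ge x\Bigr)\le e^{-x},\qquad
P_{g^{(j)}}\Bigl(\inf_n\Lambda_n^{(j)}\le -x\Bigr)\le e^{-x}.
\end{equation}
Each $\Lambda^{(j)}_n$ is regarded as defined for all $n$, whether or not it is observed.

The proofs of Theorems~\ref{thm:small} and~\ref{thm:harm}(ii) share the following notation. Take any sequence of problems satisfying (C1) with $\alpha,\beta\to0$. In each one let $\mF^*$ be a set of size $m\ge1$, and write $P^*=P_{\mF^*}$. Put
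\[
b=\log\frac{K}{m\alpha},\qquad d=b^{1/4},\qquad w=\lceil b^{1/3}\rceil,\qquad \sigma_j=T_j(b-d)\quad(j\in\mF^*).
\]
Then $b\ge\log(1/\alpha)\to\infty$ and $z_k=me^{b-Y_k}$. Let $a\to-\infty$ be a level above which no acceptance can occur. We take $a=\max_jA_K^{(j)}$ for the Sequential BH Procedure and $a=\log(M\beta)$ for the harmonic one. Call $j\in\mF^*$ \emph{regular} if
\[
\Lambda_n^{(j)}>a\ \text{ for all }n\qquad\text{and}\qquad\Lambda_n^{(j)}\ge b+d\ \text{ for all }n\ge\sigma_j+w.
\]
A regular stream is never accepted, so it is eventually rejected. For $c>0$ let
\[
\eta(c)=\max_{s\in[K]}\frac1s\,\#\Bigl\{j\notin\mF^*:\sup_n\Lambda_n^{(j)}\ge\log\frac{K}{cs}\Bigr\}.
\]

\begin{lemma}\label{lem:basic}
Uniformly over distinct $j,k\in\mF^*$:
\begin{enumerate}[(i)]
\item $P^*(j\text{ is regular})\to1$;
\item $P^*(|\sigma_j-\sigma_k|\le w)\to0$, and $P^*(\sigma_j<\sigma_k)$ tends to $1$, $1/2$ or $0$ according as $I_j>I_k$, $I_j=I_k$ or $I_j<I_k$.
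\end{enumerate}
Also, $P^*(\eta(c)\ge\eps)\le c/\eps$ for all $c,\eps>0$.
\end{lemma}

\begin{proof}
By \eqref{ville} and the strong Markov property at $\sigma_j$, stream $j$ is irregular with probability at most $e^a+P_{g^{(j)}}(\Lambda_n^{(j)}<2d\text{ for some }n\ge w)$. This tends to zero by the strong law, since $d/w\to0$. Part (ii) follows from (R1) and independence, since $d$ and $w$ are $o(\sqrt b)$. Uniformity holds because the list in (C1) is finite.

For the last claim, the variables $p_j=\exp(-\sup_{n\ge0}\Lambda_n^{(j)})$, $j\notin\mF^*$, are independent and satisfy $P^*(p_j\le x)\le x$. If $\eta(c)\ge\eps$, then for some $s$ there are $i\ge\eps s$ of them that are at most $cs/K$. Hence the $i$th smallest is at most $(c/\eps)i/K$. By the inequality of \citet{Simes86}, the probability that this holds for some $i$ is at most $c/\eps$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:small}}

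Interchanging the hypotheses turns \eqref{fdr.small} into \eqref{fnr.small}, so we prove the former. Take any sequence of problems with $\alpha,\beta\to0$, each with a set $\mF$ and an index $k\notin\mF$. Let $\mF^*=\mF\cup\{k\}$, so that $m=K_1+1$, and let $Z=z_k1\{k\in\mR\}/(R\vee1)$. By \eqref{com}, and because the sequence is arbitrary, it suffices to show that
\begin{equation}\label{goal}
E^*Z=\gamma_k(1+W_k)/m+o(1).
\end{equation}
Choose a constant $C$ such that eventually $|B_s^{(j)}-\log(K/(s\alpha))|\le C$ for all $s$ and $j$. By (P1), on $\{k\in\mR\}$,
\begin{equation}\label{Zbound}
Z\le e^CR(\tau_k)/R\le e^C.
\end{equation}
Events of vanishing probability may therefore be ignored.

Let $N=1+\#\{j\in\mF:\sigma_j<\sigma_k\}$. Let $D$ be the number of $j\in\mF$ that are irregular or have $|\sigma_j-\sigma_k|\le w$, and let $\eta=\eta(e^C\alpha)$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{moments}
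E^*N=1+W_k+o(m),\qquad E^*D=o(m),\qquad\eta=o_P(1).
\end{equation}
We work on the event that $k$ is regular and $\eta\le1/2$.

\medskip\noindent\emph{Step 1: counting rejections.}
By (P1), at most $\eta R(n)$ of the rejections made by time $n$ lie outside $\mF^*$. In particular $R\le m/(1-\eta)\le2m$. Every rejection thus occurs at a value of at least $b-\log2-C$, which eventually exceeds $b-d$. So no $j\in\mF^*$ is rejected before $\sigma_j$. At most $N+D$ members of $\mF^*$ have $\sigma_j\le\sigma_k+w$, and all regular streams are rejected. Hence
\begin{equation}\label{upper}
m-D\le R\le\frac{m}{1-\eta},\qquad R(\sigma_k+w)\le\frac{N+D}{1-\eta}.
\end{equation}
In particular $R/m\to1$ in probability.

\medskip\noindent\emph{Step 2: small ranks.}
Fix $\eps\in(0,1)$ and suppose $N<\eps m$. If $\tau_k\le\sigma_k+w$, then \eqref{Zbound} and \eqref{upper} give $Z\le e^C\eps+o_P(1)$. Otherwise $Y_k\ge b+d$ by regularity, so $Z\le e^{-d}m/R=o_P(1)$. Thus
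\begin{equation}\label{smallrank}
E^*(Z;\,N<\eps m)\le e^C\eps+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the boundary is nearly constant while stream $k$ crosses it.}
Now suppose $N\ge\eps m$. We may also suppose $D\le\eps m/2$. At least $s=N-1-D\ge0$ streams in $\mF$ are regular with $\sigma_j+w<\sigma_k$. At time $\sigma_k$ each of them is either rejected or active with statistic at least $b+d$. If $s\ge1$, then $s\ge(N-D)/2\ge\eps m/4$, so eventually $B_s^{(j)}\le b+d$ for all $j$. By (P3), or trivially if $s=0$,
\begin{equation}\label{lower}
R(\sigma_k)+1\ge N-D.
\end{equation}

Let $x=B_N^{(k)}$, so that $|x-b|\le C+\log(1/\eps)$, and fix $\xi>0$. Eventually $\sigma_k\le T_k(x+\xi)\le\sigma_k+w$, by regularity. By (C2), \eqref{moments}, \eqref{upper} and \eqref{lower}, outside an event of vanishing probability we have
\[
B^{(k)}_{N-D}\le x+\xi\qquad\text{and}\qquad B^{(k)}_{R(\sigma_k+w)}\ge x-\xi.
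\]
The first inequality, \eqref{lower} and (P2) show that stream $k$ cannot remain active after $T_k(x+\xi)$. The second and (P1) then give $Y_k\ge x-\xi$. Therefore
\begin{equation}\label{sandwich}
T_k(x-\xi)\le\tau_k\le T_k(x+\xi).
\end{equation}

\medskip\noindent\emph{Step 4: the overshoot.}
Condition on the other streams and on stream $k$ up to time $\sigma_k$. This determines $N$ and $x$, and leaves the later increments of stream $k$ i.i.d. By (R2), $\Lambda^{(k)}_{\sigma_k}=b-d+O_P(1)$, so $x-\Lambda^{(k)}_{\sigma_k}\to\infty$ in probability. We can thus apply (R2) to the walk restarted at $\sigma_k$.

The two ends of \eqref{sandwich} differ only if the overshoot of the level $x-\xi$ is less than $2\xi$. The limiting probability of this vanishes as $\xi\to0$. So on $\{N\ge\eps m\}$ we have $\tau_k=T_k(x)$ outside an event of vanishing probability. Since $(K/\alpha)e^{-x}=e^{\rho_k}N(1+o(1))$, on $\{N\ge\eps m\}$ we obtain
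\[
Z=e^{\rho_k}\,\frac Nm\,\exp\bigl(x-\Lambda^{(k)}_{T_k(x)}\bigr)+o_P(1).
\]
The conditional expectation of the exponential is $\nu_k+o_P(1)$. By bounded convergence,
\[
E^*(Z;\,N\ge\eps m)=\gamma_kE^*(N/m;\,N\ge\eps m)+o(1).
\]
Combining this with \eqref{smallrank} and \eqref{moments}, and letting $\eps\to0$, proves \eqref{goal}.\qed

\subsection*{Proof of Theorem~\ref{thm:many}}

Under $P$, let $\theta$ be Bernoulli with mean $\pi_1$ and, given $\theta$, let $\Lambda$ be Brownian motion with drift $\theta-1/2$. Then $\Lambda_t$ has tail function $\oF(t,\cdot)$ and density
\[
f(t,y)=(\pi_0e^{-y/2}+\pi_1e^{y/2})\,\frac{e^{-t/8-y^2/(2t)}}{\sqrt{2\pi t}}.
\]
Given the path up to a finite stopping time at which it equals $y$, the probability that $\theta=1$ is $p(y)=\pi_1e^y/(\pi_0+\pi_1e^y)$. Define $y_0$ by $\pi_0+\pi_1e^{y_0}=1/\alpha$. Then $y_0\ge\log(1/\alpha)$ and $p(y_0)=1-\pi_0\alpha\ge3/4$.

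\begin{lemma}\label{lem:gauss}
Let $\alpha\le1/4$. Then $y_0\le t_*<\infty$, and $e^y\oF(t_*,y)$ attains its maximum $1/\alpha$ at a unique point $y_*\ge y_0$. Furthermore:
\begin{enumerate}[(i)]
\item $f(t,y)<\oF(t,y)$ whenever $t\ge t_*$ and $y_0\le y<y_*$;
\item $\oF(t,y_*)>r_*$ for $t>t_*$;
\item $r_*=O(\pi_1\sqrt\alpha)$ as $\alpha\to0$, uniformly in $\pi_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\max_ye^y\oF(t,y)$ is continuous in $t>0$. It is at most $Ee^{\Lambda_t}=\pi_0+\pi_1e^t$, and taking $y=t/2$ shows that it is at least $\pi_1e^{t/2}/2$. So $y_0\le t_*<\infty$, and the maximum at $t_*$ is $1/\alpha$. Since $\oF(t,y)\le\pi_0e^{-y}+\pi_1$, every maximizer is at least $y_0$. At a maximizer $f=\oF$.

Set $t=t_*$ and $\ell(y)=\log(e^yf(t,y))$. Then
\[
\ell'=\tfrac12+p-y/t,\qquad \ell''=p(1-p)-1/t.
\]
At a zero $y\ge y_0$ of $\ell'$ we have $y\ge5t/4\ge y_0+t/4$. Since $(1-p)/p$ is proportional to $e^{-y}$ and is at most $1/3$ at $y_0$, this gives $tp(1-p)\le te^{-t/4}/3\le4/(3e)<1$. So $\ell''<0$ at every such zero, and there is at most one. Now $\partial_y(\oF-f)=-f\ell'$, and $\ell'\to-\infty$. On $[y_0,\infty)$ the function $\oF-f$ therefore strictly decreases on a possibly empty interval, and then strictly increases to its limit $0$. It has at most one zero there and is positive to the left of that zero. This proves the uniqueness of $y_*$, and (i) for $t=t_*$. Part (i) for $t>t_*$ follows because, for $y>0$,
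\[
\frac{\oF(t,y)}{f(t,y)}=\int_0^\infty\bigl[(1-p(y))e^{-x/2}+p(y)e^{x/2}\bigr]e^{-(2xy+x^2)/(2t)}\,dx
\]
increases with $t$. Part (ii) follows from $\partial_t\oF=f\cdot[y+(p-\frac12)t]/(2t)$, which is positive at $y_*$.

For (iii), let $z=(y_*-t_*/2)/\sqrt{t_*}$ and let $\phi$ be the standard normal density. Then
\[
\pi_1\oPhi(z)\le r_*=f(t_*,y_*)=\frac{\pi_1\phi(z)}{p(y_*)\sqrt{t_*}}.
\]
So $\phi(z)/\oPhi(z)\ge(1-\alpha)\sqrt{\log(1/\alpha)}$, and $z\to\infty$. The bound $\phi(z)/\oPhi(z)\le z+1/z$ then gives $z^2\ge(1-\alpha)^2\log(1/\alpha)-3$ for small $\alpha$. Hence $\phi(z)=O(\sqrt\alpha)$.
\end{proof}

Let $\theta_k$ indicate that $H^{(k)}$ is false. Almost surely, the empirical distribution of $(\theta_k,\Lambda^{(k)})$, $k\le K$, converges weakly to the law of $(\theta,\Lambda)$, with locally uniform convergence as the topology on paths. Also almost surely, for each integer $t$, the fraction of $k\le K$ with $\theta_k=0$ and $\sup_{t'\ge t}\Lambda_{t'}^{(k)}>0$ converges to the corresponding probability. Fix an outcome with both properties.

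By Helly's theorem, every subsequence has a further subsequence along which $R(t)/K\to r(t)$ and $S(t)/K\to\wt r(t)$ at the positive continuity points of some nondecreasing right-continuous functions $r$ and $\wt r$. We work along such a subsequence. Put
\[
b(t)=-\log(\alpha r(t)),\qquad a(t)=\log(\beta\wt r(t)),\qquad \tau=\inf\{t:\Lambda_t\notin(a(t),b(t))\},
\]
allowing infinite values. Let $\mE=\{\tau<\infty,\Lambda_\tau>0\}$ and $G(t,y)=P(\Lambda_{t\wedge\tau}\ge y)$.

\medskip\noindent\emph{Step 1: the limiting equations.}
We claim that for all $t$ and $y$,
\begin{equation}\label{limit}
r(t)=P(\mE,\tau\le t),\qquad G(t,y)\le e^{-y}/\alpha.
\end{equation}
For a path $x$, let $\tau^K(x)$ be its exit time from $(A_{S(t)},B_{R(t)})$, and $\tau(x)$ its exit time from $(a(t),b(t))$. By (P1), (P2) and their analogs for acceptance, $\tau_k=\tau^K(\Lambda^{(k)})$.

For $P$-almost every $x$, if $x^K\to x$ then $\tau^K(x^K)\to\tau(x)$. To see this, suppose first that $\tau^K(x^K)\to t<\infty$ along a subsequence, say with exits at the top. Then $x_t\ge b(t')$ at all continuity points $t'>t$. So $x_t\ge b(t)$ and $\tau(x)\le t$. Conversely, suppose $\tau(x)<\infty$, again with exit at the top. By the strong Markov property, there are almost surely continuity points $t'>\tau(x)$, arbitrarily close to $\tau(x)$, with $x_{t'}>x_{\tau(x)}\ge b(t')$. For each of these, $\tau^K(x^K)\le t'$ eventually. Exits at the bottom are symmetric.

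By the extended continuous mapping theorem \citep[Theorem~5.5]{Billingsley68}, the empirical distribution of $(\theta_k,\tau_k,Y_k(t))$ converges to the law of $(\theta,\tau,\Lambda_{t\wedge\tau})$. This gives the first part of \eqref{limit} for all but countably many $t$, and then for all $t$ by right-continuity.

For the second part, note that fewer than $s$ of the values $Y_k(t)$ can strictly exceed $B_s$. By continuity of the paths, this holds up to and including the first time that $s$ of them are at least $B_s$. From then on $R(t)\ge s$, so no further stream can rise above $B_s$. If $e^{-y}/\alpha<1$, take $s=\lceil K(e^{-y}/\alpha+\eps)\rceil$ with $\eps$ small, so that $B_s\le y$ eventually. Passing to the limit gives $P(\Lambda_{t\wedge\tau}>y)\le e^{-y}/\alpha$. The bound is continuous in $y$, so \eqref{limit} follows.

The function $r$ is not identically zero. Otherwise
\[
G(t,y)\ge P\bigl(\theta=1,\ \inf\nolimits_{t'}\Lambda_{t'}>\log\beta,\ \Lambda_t\ge y\bigr)\to\pi_1(1-\beta)\quad\text{as }t\to\infty,
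\]
which contradicts \eqref{limit} for large $y$. Hence $\tau<\infty$ almost surely on $\{\theta=1\}$. A stream rejected after time $t$ has either $\theta_k=1$ and $\tau_k>t$, or $\theta_k=0$ and $\sup_{t'\ge t}\Lambda^{(k)}_{t'}>0$. The limiting upper fractions of both kinds vanish as $t\to\infty$. Therefore
\[
R/K\to r_\infty:=P(\mE),\qquad V/K\to v:=P(\mE,\theta=0).
\]

\medskip\noindent\emph{Step 2: where rejections can occur.}
Suppose $r(t)>0$. Paths rejected by time $t$ have reached $b(t)$, so
\begin{equation}\label{reach}
e^{-b(t)}/\alpha=r(t)\le P\Bigl(\sup_{t'\le t}\Lambda_{t'}\ge b(t)\Bigr)\le\pi_1+\pi_0e^{-b(t)}.
\end{equation}
Thus $b(t)\ge y_0$. Let $t_1=\inf\{t:r(t)>0\}$. The maximum of $\Lambda$ on $[0,t_1+1]$ has a Gaussian tail, so the first inequality in \eqref{reach} bounds $b$ on $(t_1,t_1+1]$. By right-continuity $r(t_1)>0$, and $t_1>0$ because $\tau>0$. No path is rejected before $t_1$, so
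\begin{equation}\label{first}
e^{-b(t_1)}/\alpha=r(t_1)\le\oF(t_1,b(t_1)).
\end{equation}
Hence $t_1\ge t_*$.

\medskip\noindent\emph{Step 3: every jump of $r$ ends at or below $r_*$.}
Suppose $b(t)<b(t-)$. The bridge $\Lambda^\circ_{t'}=\Lambda_{t'}-(t'/t)\Lambda_t$, $0\le t'\le t$, is independent of $(\theta,\Lambda_t)$. Let
\[
\kappa(y)=P\bigl(a(t')<\Lambda^\circ_{t'}+(t'/t)y<b(t')\text{ for all }t'<t\bigr).
\]
Paths stopped before $t$ end below $0$ or at or above $b(t-)$. So on $[b(t),b(t-))$ the law of $\Lambda_{t\wedge\tau}$ has density $\kappa(y)f(t,y)$.

Fix $y$ in this interval. Suppose that the event defining $\kappa(y)$ occurs and that $\Lambda_t\ge y$. Then $\Lambda_{t'}\ge\Lambda^\circ_{t'}+(t'/t)y>a(t')$ for all $t'<t$. The path is therefore either rejected before $t$, at a value above $y$, or not stopped before $t$. In both cases $\Lambda_{t\wedge\tau}\ge y$. By independence, $G(t,y)\ge\kappa(y)\oF(t,y)$. Consequently, almost everywhere on the interval,
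\begin{equation}\label{hazard}
\partial_y\bigl(e^yG(t,y)\bigr)=e^y\bigl(G(t,y)-\kappa(y)f(t,y)\bigr)\ge e^yG(t,y)\left(1-\frac{f(t,y)}{\oF(t,y)}\right).
\end{equation}
Also $G(t,b(t))=r(t)$, so $e^yG(t,y)=1/\alpha$ at $y=b(t)$. By Step~2, $t\ge t_*$ and $b(t)\ge y_0$. If $b(t)<y_*$, then \eqref{hazard} and Lemma~\ref{lem:gauss}(i) would make $e^yG(t,y)$ exceed $1/\alpha$ just to the right of $b(t)$, contrary to \eqref{limit}. Hence $b(t)\ge y_*$, that is, $r(t)\le r_*$.

\medskip\noindent\emph{Step 4: proof of (i).}
Letting $t\to\infty$ in \eqref{limit} gives
\begin{equation}\label{unif}
P(\mE,\ e^{-\Lambda_\tau}/\alpha\le x)\le x\qquad\text{for all }x>0.
\end{equation}
Paths rejected by time $t$ have $e^{-\Lambda_\tau}/\alpha\le r(t)$. So equality holds in \eqref{unif} at every value of $r$, and at $r_\infty$. By Step~3, $r$ takes every value in $[r_*,r_\infty)$. Let $Q(x)$, $0<x<r_\infty$, be the quantile function of $e^{-\Lambda_\tau}/\alpha$ under $P$ restricted to $\mE$. We have shown that $x\le Q(x)\le x\vee r_*$.

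By \eqref{Psi}, $1-p(y)=\Psi'(e^{-y}/\alpha)$. Hence
\begin{equation}\label{vint}
v=E\bigl(1-p(\Lambda_\tau);\,\mE\bigr)=\int_0^{r_\infty}\Psi'(Q(x))\,dx.
\end{equation}
The function $\Psi'$ is increasing and concave with $\Psi'(0)=0$, so it is subadditive. Thus
\[
0\le v-\Psi(r_\infty)\le\int_0^{r_*}\bigl[\Psi'(r_*)-\Psi'(x)\bigr]dx\le\int_0^{r_*}\Psi'(r_*-x)\,dx=\Psi(r_*).
\]
If $\beta>0$, then $S=K-R$ and $R=K_1+V-U$. Applying the same argument to $(1-\theta,-\Lambda)$ gives the second half of \eqref{bracket}. This proves (i).

\medskip\noindent\emph{Step 5: proof of (ii).}
Let $\beta=0$. Then $G(t,\cdot)=\oF(t,\cdot)$ for $t<t_1$, so Lemma~\ref{lem:gauss}(ii) and \eqref{limit} force $t_1=t_*$. By \eqref{first}, $b(t_*)=y_*$ and $r(t_*)=r_*$. By Step~3 there are no later jumps. The paths rejected at $t_*$ are those with $\Lambda_{t_*}\ge y_*$. By Step~4, the law of $\Lambda_\tau$ on $\mE$ is therefore
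\begin{equation}\label{mu}
\mu(dy)=f(t_*,y)1\{y\ge y_*\}\,dy+\alpha^{-1}e^{-y}1\{-\log(\alpha r_\infty)<y<y_*\}\,dy.
\end{equation}
Now \eqref{vint} gives $v=\Psi(r_\infty)+\pi_1\delta$. All false null hypotheses are rejected, so $r_\infty=\pi_1+v$. By \eqref{Psi},
\[
\log(1+\pi_0\alpha r_\infty/\pi_1)=\pi_0\alpha(1+\delta).
\]
This determines $r_\infty$, and $V/R\to1-\pi_1/r_\infty$ is \eqref{closed}. The stated bounds on $\delta$ follow from Step~4, Lemma~\ref{lem:gauss}(iii), and $\Psi(x)\le\pi_0\alpha x^2/(2\pi_1)$.

It remains to show that $r$ is the same for all subsequences and outcomes. We use the uniqueness argument of \citet{Loynes70} for Root's barriers. Let $b$ and $b'$ be two limiting boundaries, with hitting times $\tau$ and $\tau'$. Under $P_1=P(\cdot\mid\theta=1)$ both times have finite mean, and by \eqref{mu} both stopped values have law $\mu_1(dy)=p(y)\mu(dy)/\pi_1$. Let $\hat\tau=\tau\wedge\tau'$, and let
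\[
J=\bigl\{y:\ \inf\{t:b(t)\le y\}\le\inf\{t:b'(t)\le y\}\bigr\}.
\]
If $\Lambda_{\hat\tau}\in J$ then $\hat\tau=\tau$, and otherwise $\hat\tau=\tau'$. So the law of $\Lambda_{\hat\tau}$ under $P_1$ is at most $\mu_1$, and hence equal to it. Wald's equation gives $E_1\hat\tau=2\int y\,\mu_1(dy)=E_1\tau=E_1\tau'$. Thus $\tau=\tau'$ almost surely under $P_1$. The laws of the path under $P$ and $P_1$ are equivalent on bounded time intervals, so by \eqref{limit} the two functions $r$ coincide.\qed

\subsection*{Proof of Theorem~\ref{thm:harm}}

We treat the FDR; the FNR follows by interchanging the hypotheses. We may assume $K_0\ge1$. Let $m=K_1+1$.

\medskip\noindent\emph{Part (i).}
We average over configurations, as in compound decision theory \citep{Robbins51}. Let $\mF^*$ be a uniformly random $m$-subset of $[K]$, let the data follow $P_{\mF^*}$, and let $\overline E$ denote the joint expectation. Sum \eqref{com} over $\mF$ and group the terms by $\mF\cup\{k\}$. Since $\binom Km/\binom K{K_1}=K_0/m$,
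\begin{equation}\label{avg}
\binom{K}{K_1}^{-1}\sum_{|\mF|=K_1}\FDR(\mF)=\frac{K_0\alpha}{K}\;\overline E\left(\frac{1}{m(R\vee1)}\sum_{k\in\mR\cap\mF^*}z_k\right).
\end{equation}
Let $q_k$ be the conditional probability of $k\in\mF^*$ given $\mG$, so that $\sum_kq_k=m$. By Lemma~\ref{lem:com}, the conditional probability of any $m$-set is proportional to the product of $e^{Y_j}$ over its members. Pairing sets that differ by an exchange of $j$ and $k$ shows that $q_j\ge q_k$ whenever $Y_j\ge Y_k$. So the $q_k$ and the $z_k$ are oppositely ordered. When $R\ge1$, Chebyshev's sum inequality and \eqref{budget} give
\[
\sum_{k\in\mR}q_kz_k\le\frac1R\Bigl(\sum_{k\in\mR}q_k\Bigr)\Bigl(\sum_{k\in\mR}z_k\Bigr)\le\frac1R\cdot m\cdot R^2=mR.
\]
Conditioning on $\mG$ now shows that the expectation in \eqref{avg} is at most $1$. For identical problems the procedure is symmetric, so $\FDR(\mF)$ depends only on $|\mF|$ and equals the average.

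\medskip\noindent\emph{Part (ii).}
By symmetry we may fix $\mF^*$ in \eqref{avg}, and we use the notation preceding Lemma~\ref{lem:basic}. By part (i) and Fatou's lemma it suffices to show that, in $P^*$-probability,
\begin{equation}\label{spent}
\frac Rm\to1\qquad\text{and}\qquad \frac1{m^2}\sum_{k\in\mR\cap\mF^*}z_k\to1.
\end{equation}
Every rejected stream has $z_k\le MR$. So at most $\eta(M\alpha)R$ rejections lie outside $\mF^*$, and their total cost is at most $M\eta(M\alpha)R^2$. By Lemma~\ref{lem:basic}, $M\eta(M\alpha)=O_P(M^2\alpha)=o_P(1)$. Hence $R\le m(1+o_P(1))$, and the rejections outside $\mF^*$ have total cost $o_P(m^2)$.

Fix $\eps\in(0,1)$. By (R1) there are nonrandom integers $t$ such that $P^*(\sigma_j\le t-w)\to1-\eps$ and $P^*(\sigma_j>t)\to\eps$. Since $m\to\infty$, there are $(1-\eps+o_P(1))m$ regular streams with $\sigma_j\le t-w$. At time $t$ each of them is either rejected or active with cost at most $me^{-d}$. Property (C) gives $R(t)\ge(1-\eps-o_P(1))m$. As $\eps$ is arbitrary, the first part of \eqref{spent} follows.

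Let $\zeta(n)\ge0$ be $R(n)^2$ minus the total cost of the rejections made by time $n$, and let $\zeta$ be its final value. It remains to show that $\zeta=o_P(m^2)$. Simultaneously for all $n\ge t$,
\begin{equation}\label{slack}
\zeta\le\zeta(n)+R^2-R(t)^2\le\zeta(n)+(2\eps+o_P(1))m^2.
\end{equation}
Choose a constant $L$ such that $\eps e^L>4$ and the limiting overshoot in (R2) exceeds $L$ with probability less than $\eps/3$. Let $n_j=T_j(b-2L)$, so that eventually $n_j\ge\sigma_j$. With probability tending to one, at least $\eps m/2$ regular streams have $\sigma_j>t$ and $\Lambda_{n_j}^{(j)}\le b-L$.

If such a stream is rejected by time $n_j$, then $Y_j\le b-L$ and its cost is at least $me^L$. If this happened to all of them, the total cost would exceed $2m^2$. That violates \eqref{budget} once $R^2\le2m^2$. So with probability tending to one, one of these streams is still active after its time $n_j>t$. Its cost at that time is at most $me^{2L}$. With probability tending to one this is at most $MR(t)$, because $M\to\infty$. Only the first inequality in \eqref{budget} can then have prevented its rejection, so $\zeta(n_j)<me^{2L}$. By \eqref{slack}, $\zeta\le(2\eps+o_P(1))m^2$. Since $\eps$ is arbitrary, \eqref{spent} follows.\qed

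\end{document}
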